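\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Sx}{\mathcal S}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Pl}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{CSOC-Net: Neural Networks with Exact and Nonexpansive\\ Enforcement of Coupled Second-Order Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned controllers often have to satisfy several second-order cone (SOC) constraints on the same variables, such as a thrust bound together with robust safety conditions.
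SOC-Net enforces input-dependent SOC constraints exactly, provided they are separable. Its Lipschitz and approximation bounds grow with the condition number of the constraint matrix.
We introduce CSOC-Net, which removes both restrictions.
It applies to any SOC system whose constraint sets have a common relative interior point, and this includes every system covered by SOC-Net. No such point has to be supplied.
The layer returns an exactly feasible output after $O(\sqrt p\log(2p\chi))$ Newton steps, where $p$ is the number of constraints and $\chi$ is an inverse feasibility margin that need not be known.
The map computed by these finitely many steps fixes feasible outputs and is exactly $1$-Lipschitz, so it never increases the approximation error of the backbone.
For strictly feasible systems, its Jacobian is nonsingular, and it is locally Lipschitz in the constraint data even where the constraint matrix changes rank.
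We also show that neither the constraint qualification nor the dependence of the depth on the margin can be dropped.
\end{abstract}

\noindent\textbf{Keywords:} Hard-constrained neural networks, coupled conic constraints, nonexpansive retractions, self-concordant barriers, universal approximation

\section{Introduction}

A network that commands a physical system must respect the limits of that system at every evaluation.
Many such limits are second-order cone (SOC) constraints with input-dependent coefficients \citep{lobo}, and they usually come in groups.
In powered-descent guidance, for instance, thrust limits and glide-slope constraints are tied together by the dynamics \citep{acikmese}.

The closest work to ours is SOC-Net \citep{socnet}.
It writes $p$ constraints as $M(x)y+h(x)\in\K$ and corrects the backbone output $y$ one cone at a time.
Its authors prove exact feasibility, differentiability almost everywhere, and universal approximation.
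The construction needs \emph{separability}, meaning that the rank of $M(x)$ is the sum of the ranks of its blocks. Two norm bounds on the same vector already violate this condition, and the non-separable case is left open there.
In addition, their approximation theorem assumes constant rank and a continuous moving projector, and it loses a factor equal to the condition number of $M(x)$.

Other exact layers restrict the constraints or need extra information.
HardNet-Aff \citep{hardnet} and CAffNet \citep{caffnet} treat affine constraints, and \citet{findeisen} treat one ellipsoid.
RAYEN \citep{rayen} needs an interior point for each constraint set.
So does soft-radial projection \citep{srp}, which has a nonsingular Jacobian but moves feasible outputs.
HardNet-Cvx \citep{hardnet} is defined by the Euclidean projection, which a solver layer \citep{agrawal} only approximates.
The iterative layers $\Pi$Net \citep{pinet}, LMI-Net \citep{lminet}, HardNet++ \citep{hardnetpp}, and Convex-SKM-Net \citep{skm} allow coupling, but their feasibility guarantees hold in the limit.
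Convex-SKM-Net, for example, converges linearly under Slater's condition, with an iteration bound quadratic in the inverse margin.
Some projection methods terminate finitely under Slater's condition \citep{bdnp,guigues}, and interior-point methods find a feasible point quickly \citep{nn}.
A layer must also depend regularly on its argument, however, and an accuracy bound for a solver does not bound the Lipschitz constant of the map it computes.

We introduce CSOC-Net, a layer for coupled SOC constraints.
It combines all constraints into one linear inequality that the backbone output violates, and then steps across that inequality.
When the weights of the combination are suitably centered, this one step satisfies every constraint and is nonexpansive.
We then show that a short Newton computation of the weights preserves both properties exactly.

Several ingredients are classical.
Over-relaxed steps across a halfspace go back to \citet{motzkin}, and aggregated inequalities are used by \citet{yang}.
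Our ideal correction minimizes a potential of the type introduced by \citet{karmarkar}, and we compute it by the short-step path following of \citet{nn}.
Differentiating an iteration to prove convergence of its derivatives follows \citet{gilbert}, and \citet{tracy} use barriers to obtain smooth gradients.
What we add is the nonexpansiveness of this correction and its exact preservation at finite depth.

This paper makes three contributions.
\begin{itemize}
\item We remove separability. The layer is exactly feasible for arbitrarily coupled constraints, needs no anchor, and has depth logarithmic in the inverse margin (Theorem~\ref{thm:feas}).
\item We reduce the Lipschitz constant and the approximation factor to the optimal value $1$, bound the Jacobian from below, and prove continuity in the input with no rank condition on the cone constraints (Theorems~\ref{thm:diff} and~\ref{thm:uat}).
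\item We show that a bounded number of arithmetic operations and quartic roots, as used by SOC-Net, cannot enforce coupled constraints (Proposition~\ref{prop:lower}).
\end{itemize}
All statements refer to exact real arithmetic.

\section{Problem Formulation}

Let $f_\theta:\X\to\R^n$ be a backbone network on a subset $\X$ of a Euclidean space. At input $x$, the output must satisfy
\begin{equation}\label{eq:soc}
\|A_i(x)y+b_i(x)\|\le c_i(x)^\top y+d_i(x),\qquad i=1,\dots,p,
\end{equation}
where $A_i(x)$ has $k_i\ge1$ rows. Unmarked norms are Euclidean or spectral.
We use the lifting of \citet{socnet}: $M_i=[c_i^\top;A_i]$, $h_i=[d_i;b_i]$, and $\K_i=\{(t,z)\in\R\times\R^{k_i}:\|z\|\le t\}$.
The $i$th constraint set is $\Sx_i(x)=\{y:M_i(x)y+h_i(x)\in\K_i\}$.
Stacking the blocks and putting $\K=\prod_i\K_i$ gives
\[
\Sx(x)=\bigcap_i\Sx_i(x)=\{y:M(x)y+h(x)\in\K\}.
\]
Linear inequalities are included, and so are equalities $Ey=\phi$, written as $\|Ey-\phi\|\le0$.

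\begin{assumption}[Common relative interior]\label{ass:ri}
For every $x\in\X$, we have $\bigcap_i\ri\Sx_i(x)\neq\emptyset$.
\end{assumption}

\begin{remark}\label{rem:scope}
SOC-Net assumes that each $\Sx_i(x)$ is nonempty and that $\rank M(x)=\sum_i\rank M_i(x)$.
This implies Assumption~\ref{ass:ri} (Appendix~\ref{app:reduce}).
Assumption~\ref{ass:ri} also holds for every \emph{strictly feasible} system, that is, whenever $My^\circ+h\in\intr\K$ for some $y^\circ$.
\end{remark}

For regularity in $x$ we use the following stronger condition.

\begin{assumption}[Regular dependence on the input]\label{ass:reg}
The system consists of cone constraints $M(x)y+h(x)\in\K$ and, optionally, equalities $E(x)y=\phi(x)$.
All data are continuous, $E(x)$ has constant rank, and for each $x$ some $y^\circ$ satisfies the equalities and $M(x)y^\circ+h(x)\in\intr\K$.
\end{assumption}

We seek maps $\Pl_x:\R^n\to\R^n$, each evaluated in finitely many steps, and we set $\Pl(f_\theta)(x)=\Pl_x(f_\theta(x))$.
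The requirements are those of \citet{socnet}: (i) hard feasibility, (ii) differentiability almost everywhere, and (iii) no loss of expressiveness.

\section{CSOC-Net: Neural Networks with Hard Coupled Second-Order Cone Constraints}\label{sec:layer}

Fix $x$ and let $y=f_\theta(x)$.
We first treat strictly feasible systems, and Section~\ref{sec:degenerate} reduces the general case to this one.
Put $\nu=2p$, and let $e\in\intr\K$ have blocks $(\sqrt2,0)$. For a lifted vector $s$ with blocks $(t_i,z_i)$, define the margin
\[
\ell(s)=\max\{\tau:s-\tau e\in\K\}=\min_i\frac{t_i-\|z_i\|}{\sqrt2}.
\]
On $\intr\K$ we use the usual barrier and its negative gradient,
\[
F(s)=-\sum_i\log\bigl(t_i^2-\|z_i\|^2\bigr),\qquad
s^\sharp=-\nabla F(s)=\Bigl(\frac{2(t_i,-z_i)}{t_i^2-\|z_i\|^2}\Bigr)_{i=1}^p .
\]
The analysis uses the inverse margin
\begin{equation}\label{eq:chi}
\chi=\chi(x,y)=1+\inf\Bigl\{\frac{\|M\|_{\rm Fr}\,\|y^\circ-y\|}{\ell(My^\circ+h)}:\ My^\circ+h\in\intr\K\Bigr\},
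\end{equation}
where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. The layer itself does not use $\chi$.

\subsection{Strictly feasible case}

If $My+h\in\K$, the layer returns $y$.
Otherwise $M\ne0$, and we divide $M$ and $h$ by $\|M\|_{\rm Fr}$. This changes neither $\Sx$ nor $\chi$, and it gives $\|M\|\le1$. Set
\[
w=My+h,\qquad \omega=-\ell(w)>0,\qquad u=w/\omega,\qquad a(\xi)=-\ip u\xi .
\]
Since $\K$ is self-dual, each $\xi$ in the open cone $\D=\{\xi\in\intr\K:a(\xi)>0\}$ certifies that $y$ is infeasible: the inequality $\ip\xi{Mz+h}\ge0$ holds for all $z\in\Sx$ and fails at $z=y$.
On $\D$ define
\begin{equation}\label{eq:psi}
B(\xi)=F(\xi)-4\nu\log a(\xi),\qquad
\Psi(\xi)=\tfrac12\|M^\top\xi\|^2+B(\xi),\qquad
\lambda(\xi)=\frac{\omega\,a(\xi)}{4\nu}\,\xi .
\end{equation}
The function $\Psi$ has a unique minimizer $\xi^\star$, and the \emph{ideal correction} is
\begin{equation}\label{eq:ideal}
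y^\star=y+M^\top\lambda(\xi^\star).
\end{equation}
It moves $y$ by $5/4$ times the projection step onto the halfspace defined by $\xi^\star$.

\subsection{Finite evaluation}

We approach $\xi^\star$ from a starting point given in closed form:
\begin{equation}\label{eq:start}
s_{\rm in}=u+\Bigl(1+\frac1{2\nu}\Bigr)e,\qquad
\xi_0=\frac{s_{\rm in}^\sharp}{80\nu^2},\qquad
q=-\nabla B(\xi_0).
\end{equation}
Each subsequent step solves one positive definite linear system,
\begin{equation}\label{eq:newton}
\xi_{k+1}=\xi_k-\nabla^2\Psi(\xi_k)^{-1}\bigl(\nabla\Psi(\xi_k)+\rho_{k+1}q\bigr),
\qquad \rho_k=\Bigl(1-\frac1{40\sqrt\nu}\Bigr)^k .
\end{equation}
An ordinary stopping test would make the output discontinuous, so we stop through continuous gates.
Let $\gamma$ be a sufficiently large absolute integer constant, fixed in Appendix~\ref{app:accuracy}. Set $\beta_{-1}=1$ and
\begin{equation}\label{eq:gate}
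T_k=\rho_k\bigl(15\nu(1+\ip q{\xi_k})\bigr)^\gamma,\qquad
\beta_k=\min\bigl\{\beta_{k-1},\ \max\{T_k-1,0\}\bigr\}.
\end{equation}
The computation halts at the first index $N$ with $\beta_N=0$ and returns
\begin{equation}\label{eq:layer}
\Pl_x(y)=y+M^\top\lambda(\bar\xi),\qquad
\bar\xi=\sum_{k=0}^N(\beta_{k-1}-\beta_k)\,\xi_k .
\end{equation}
Iterates beyond $N$ have weight zero, so unrolling to any larger depth gives the same output.

\subsection{Equalities and degenerate slices}\label{sec:degenerate}

Let $\mathcal A_i=h_i+\range M_i$.
If $\mathcal A_i$ misses $\intr\K_i$, the slice $\mathcal A_i\cap\K_i$ is a point or a ray. These cases are identified in closed form by \citet[Appendix~A]{socnet}.
We replace a point slice by linear equalities, and a ray slice by linear equalities and one linear inequality. The inequality is kept as a block $(t,0)$ of a planar Lorentz cone.

Collect all equalities as $Ey=\phi$, and let $(M,h)$ now stack the at most $p$ remaining blocks.
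With $Q=I-E^+E$ and $y_E=E^+\phi$, we define $\Pl_x(y)$ by applying \eqref{eq:layer} to
\begin{equation}\label{eq:reduced}
\text{the system }(MQ,\ My_E+h)\quad\text{at the point }Qy+y_E .
\end{equation}
This system is strictly feasible under Assumption~\ref{ass:ri} (Appendix~\ref{app:reduce}), and $\chi(x,y)$ denotes \eqref{eq:chi} for these data.
If no block remains, the layer returns $Qy+y_E$ and we put $\chi=1$.

\subsection{Optimization view}

The ideal correction balances the logarithm of the displacement against the barrier. The proof is in Appendix~\ref{app:ideal}.

\begin{proposition}[Optimization characterization]\label{prop:ideal}
Let the system be strictly feasible and let $y\notin\Sx$. Then $y^\star$ is the unique solution of
\begin{equation}\label{eq:potential}
\min_{z:\ Mz+h\in\intr\K}\ 5\nu\log\|z-y\|+F(Mz+h).
\end{equation}
Let $W=\nabla^2F(\xi^\star)$ and $\widehat n=M^\top\xi^\star/\|M^\top\xi^\star\|$. The Jacobian of $y\mapsto y^\star$ is
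\begin{equation}\label{eq:jac}
J^\star=\bigl(I+(I-2\widehat n\widehat n^\top)M^\top W^{-1}M\bigr)^{-1},
\end{equation}
and $\|J^\star\|\le1$.
\end{proposition}

The logarithm makes the correction shrink as $y$ approaches $\Sx$, so it joins the identity map continuously.
A proximal step with a fixed barrier weight does not have this property.

\section{Feasibility, differentiability, and universal approximation}

The following theorems concern the finite computation \eqref{eq:layer}. They are proved in Appendices~\ref{app:feas}--\ref{app:uat}.

\begin{theorem}[Exact feasibility]\label{thm:feas}
There is an absolute constant $C_0$ such that, under Assumption~\ref{ass:ri}, for every $x\in\X$ and $y\in\R^n$ the layer is well defined and halts after
\[
N\le C_0\sqrt p\,\log\bigl(2p\,\chi(x,y)\bigr)
\]
Newton steps. Its output satisfies $\Pl_x(y)\in\Sx(x)$, and $\Pl_x(y)=y$ whenever $y\in\Sx(x)$.
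\end{theorem}

The depth bound contains no accuracy parameter, and it stays bounded as $y$ approaches the boundary of $\Sx(x)$.

\begin{theorem}[Differentiability]\label{thm:diff}
Let Assumption~\ref{ass:ri} hold and fix $x\in\X$. Then
\[
\|\Pl_x(y)-\Pl_x(y')\|\le\|y-y'\|\qquad\text{for all }y,y'\in\R^n,
\]
so $\Pl_x$ is differentiable almost everywhere. Wherever its Jacobian $J$ exists,
\begin{equation}\label{eq:lowerjac}
\|Jv\|\ge\frac{\|v\|}{22\,p\,\chi(x,y)^2}\qquad\text{for every $v$ parallel to the affine hull of }\Sx(x).
\end{equation}
\end{theorem}

The constant $1$ is optimal for any layer that fixes two distinct points.
By \eqref{eq:lowerjac}, the layer also annihilates no gradient direction within the affine hull, whereas a projection onto the boundary does.

\begin{theorem}[Universal approximation]\label{thm:uat}
Let Assumption~\ref{ass:ri} hold.
\begin{enumerate}
\item[(a)] For all $f,g:\X\to\R^n$ with $g(x)\in\Sx(x)$ for every $x$,
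\begin{equation}\label{eq:uat}
\|\Pl(f)(x)-g(x)\|\le\|f(x)-g(x)\|\qquad\text{for every }x\in\X .
\end{equation}
Hence, if $\X$ is compact and $\mathcal F$ is dense in $C(\X;\R^n)$, every continuous feasible $g$ is a uniform limit of the feasible maps $\Pl(f)$, $f\in\mathcal F$.
\item[(b)] Under Assumption~\ref{ass:reg}, the map $(x,y)\mapsto\Pl_x(y)$ is continuous. It is locally Lipschitz if the constraint data are.
\item[(c)] Suppose that in Assumption~\ref{ass:reg} one can always choose $\|y^\circ\|\le R$ and $\ell(M(x)y^\circ+h(x))\ge r\|M(x)\|_{\rm Fr}$, where $r>0$. On a compact $\X$ this holds for some $r$ and all large $R$.
If $y$ is first projected onto the ball $\{\|y\|\le R\}$, then the single depth
$\lceil C_0\sqrt p\log(2p(1+2R/r))\rceil$
suffices for all inputs and all backbones. Part (b) still holds, and so does (a) for targets with $\|g\|_\infty\le R$.
\end{enumerate}
\end{theorem}

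Since \eqref{eq:uat} is pointwise, every uniform or mean-square error bound for the backbone passes unchanged to the constrained network.
Table~\ref{tab:compare} compares these guarantees with those of SOC-Net.

\begin{table}[ht]
\centering\small
\caption{Guarantees of the two layers. Here $\kappa_+$ is the ratio of the largest to the smallest nonzero singular value of $M(x)$.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & SOC-Net & CSOC-Net\\
\midrule
Constraints & separable and feasible & common relative interior\\
Lipschitz constant & $\kappa_+$ & $1$\\
Approximation factor & $\max_x\kappa_+$ & $1$\\
Continuity in $x$ & constant rank, continuous projector & Assumption~\ref{ass:reg}\\
Cost & at most one scalar root per cone & $O(\sqrt p\log(2p\chi))$ linear solves\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
For strictly feasible systems, the proofs use only self-duality of $\K$, the bound $\|\xi\|\le\ip e\xi$ on $\K$, and the barrier facts of Appendix~\ref{app:facts} with $\nu\ge2$.
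They therefore also cover linear matrix inequalities, with $\nu/2$ in place of $p$.
A block of order $k$ has $F=-\log\det$, $e=I$, and $\ell=\lambda_{\min}$, and it contributes $k$ to $\nu$.
\end{remark}

The cost of SOC-Net does not depend on a margin. For coupled constraints some such dependence is unavoidable.
Call a \emph{degree-$d$ program} one that uses rational constants, arithmetic, comparisons, and real roots of nonzero polynomials of degree at most $d$, each root selected by its position among the real roots.
SOC-Net is a degree-$4$ program, and CSOC-Net is a degree-$2$ program.

\begin{proposition}[No formula of bounded size]\label{prop:lower}
Let $d\ge2$ and let $n+1>d$ be prime. There is a system of $n+1$ SOC constraints on $\R^n$, affine in $x\in[0,1)$ with integer coefficients, with the following properties for the backbone output $y=0$.
\begin{enumerate}
\item[(a)] $\Sx(0)\ne\emptyset$, but no terminating degree-$d$ program returns a point of $\Sx(0)$.
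\item[(b)] The system is strictly feasible for every $x>0$, but no degree-$d$ program with a bounded number of operations returns a point of $\Sx(x)$ for all $x\in(0,1)$.
\end{enumerate}
\end{proposition}

Five constraints on four outputs thus defeat quartic formulas.
The proof in Appendix~\ref{app:lower} is a field-degree argument of the kind used by \citet{bajaj}.

\section{Examples}

We revisit the two tasks of \citet{socnet} analytically. We report no numerical experiments.

\subsection{Contact forces with friction constraints}

Consider the friction cone $\|(f_x,f_y)\|\le\mu f_z$ with $0<\mu\le1$. Its lifting $(\mu f_z,f_x,f_y)$ has $\kappa_+=1/\mu$.
Let the target force be $0$ and the backbone output be $(\delta,0,0)$ with $\delta>0$.
SOC-Net projects the lifted point $(0,\delta,0)$ to $(\delta/2,\delta/2,0)$ and returns $(\delta/2,0,\delta/(2\mu))$.
Its error is at least $\kappa_+\delta/2$, so the condition number in its bound reflects a real loss, even for one cone.
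The error of CSOC-Net is at most $\delta$ for every $\mu$.

\subsection{Obstacle avoidance with several obstacles and a thrust bound}

An input-robust control barrier condition for a command $y\in\R^3$ has the form $\varepsilon\|c(x)\|\|y\|\le c(x)^\top y+d(x)$.
Its lifting has rank $3$ when $\varepsilon>0$ and $c(x)\neq0$.
Separability therefore fails once a second obstacle or a thrust bound is added.
On the states where the combined system is strictly feasible, Theorems~\ref{thm:feas} and~\ref{thm:uat}(b) give a policy that satisfies all constraints.
The policy is locally Lipschitz if the backbone and coefficients are, which is the usual condition for uniqueness of closed-loop trajectories.

\section{Conclusion}

CSOC-Net enforces coupled input-dependent SOC constraints exactly, at logarithmic depth, and without increasing the error of the backbone.
It is an iterative layer with unoptimized constants, and SOC-Net remains cheaper on separable systems.
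When a slice degenerates as $x$ varies, we prove feasibility and the error bound \eqref{eq:uat}, but not continuity in $x$.
Proposition~\ref{prop:lower} shows that the depth must grow as the margin vanishes. We do not determine the least possible growth.

\begin{thebibliography}{99}\small
\bibitem[A\c{c}\i kme\c{s}e and Ploen(2007)]{acikmese} B.~A\c{c}\i kme\c{s}e and S.~R. Ploen. Convex programming approach to powered descent guidance for Mars landing. \emph{J. Guid. Control Dyn.}, 30(5), 2007.
\bibitem[Agrawal et~al.(2019)]{agrawal} A.~Agrawal, B.~Amos, S.~Barratt, S.~Boyd, S.~Diamond, and J.~Z. Kolter. Differentiable convex optimization layers. In \emph{NeurIPS}, 2019.
\bibitem[Bajaj(1988)]{bajaj} C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.}, 3, 1988.
\bibitem[Bauschke et~al.(2015)]{bdnp} H.~H. Bauschke, M.~N. Dao, D.~Noll, and H.~M. Phan. On Slater's condition and finite convergence of the Douglas--Rachford algorithm. arXiv:1504.06969, 2015.
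\bibitem[Bochnak et~al.(1998)]{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Findeisen et~al.(2026)]{findeisen} R.~Findeisen, S.~Hirt, H.~H. Nguyen, G.~L. Zhang, and H.~Alsmeier. Enforcing ellipsoidal constraints in neural networks with a polynomial safety layer. arXiv:2611.19366, 2026.
\bibitem[Gilbert(1992)]{gilbert} J.~C. Gilbert. Automatic differentiation and iterative processes. \emph{Optim. Methods Softw.}, 1, 1992.
\bibitem[Goertzen et~al.(2026)]{hardnetpp} A.~Goertzen, K.~Alim, Y.~Min, and N.~Azizan. HardNet++: Nonlinear constraint enforcement in neural networks. arXiv:2604.19669, 2026.
\bibitem[Grontas et~al.(2026)]{pinet} P.~D. Grontas, A.~Terpin, E.~C. Balta, R.~D'Andrea, and J.~Lygeros. $\Pi$net: Optimizing hard-constrained neural networks with orthogonal projection layers. In \emph{ICLR}, 2026.
\bibitem[Guigues et~al.(2026)]{guigues} V.~Guigues, R.~Behling, and A.~Henarejos. Relaxed centralized circumcentered-reflection methods for convex feasibility: Convergence and finite termination. arXiv:2610.13713, 2026.
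\bibitem[Karmarkar(1984)]{karmarkar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4, 1984.
\bibitem[Lobo et~al.(1998)]{lobo} M.~S. Lobo, L.~Vandenberghe, S.~Boyd, and H.~Lebret. Applications of second-order cone programming. \emph{Linear Algebra Appl.}, 284, 1998.
\bibitem[Min and Azizan(2024)]{hardnet} Y.~Min and N.~Azizan. HardNet: Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807, 2024.
\bibitem[Motzkin and Schoenberg(1954)]{motzkin} T.~S. Motzkin and I.~J. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6, 1954.
\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nesterov and Nemirovskii(1994)]{nn} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
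\bibitem[Oh et~al.(2026)]{socnet} S.~Oh, Y.~Min, N.~Azizan, and N.~Cho. SOC-Net: Second-order-cone-constrained neural networks. arXiv:2611.34136, 2026.
\bibitem[Rockafellar(1970)]{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Schneider and Kuhn(2026)]{srp} P.~J. Schneider and D.~Kuhn. Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461, 2026.
\bibitem[Tang et~al.(2026)]{lminet} S.~Tang, A.~Goertzen, and N.~Azizan. LMI-Net: Linear matrix inequality--constrained neural networks via differentiable projection layers. arXiv:2604.05374, 2026.
\bibitem[Tordesillas et~al.(2023)]{rayen} J.~Tordesillas, J.~P. How, and M.~Hutter. RAYEN: Imposition of hard convex constraints on neural networks. arXiv:2307.08336, 2023.
\bibitem[Tracy and Manchester(2024)]{tracy} K.~Tracy and Z.~Manchester. On the differentiability of the primal-dual interior-point method. arXiv:2406.11749, 2024.
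\bibitem[Yang and Murty(1992)]{yang} K.~Yang and K.~G. Murty. New iterative methods for linear inequalities. \emph{J. Optim. Theory Appl.}, 72, 1992.
\bibitem[Zhao et~al.(2026)]{caffnet} Y.~Zhao, J.~Lee, J.~Jeon, and S.~Z. Yong. CAffNet: Hard constraint-affine neural networks. arXiv:2605.24437, 2026.
\bibitem[Zhu et~al.(2026)]{skm} H.~Zhu, X.~Zhang, and Q.~Hou. Convex-SKM-Net: Low-latency block halfspace corrections for neural convex constraint satisfaction. arXiv:2610.38197, 2026.
\end{thebibliography}

\appendix

\section{Analysis of the finite evaluation}

In Appendices~\ref{app:facts}--\ref{app:accuracy}, the system is strictly feasible, $\|M\|_{\rm Fr}=1$, and $w\notin\K$. We write $G=MM^\top$.

\subsection{Barrier facts}\label{app:facts}

For $f\in\{F,B,\Psi\}$, let $\|z\|_{f,\xi}^2=z^\top\nabla^2f(\xi)z$, with dual norm $\|\cdot\|_{f,\xi}^*$. We omit the subscript $f$ when $f=\Psi$. Explicitly,
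\begin{equation}\label{eq:grad}
\nabla\Psi(\xi)=G\xi-\xi^\sharp+\frac{4\nu u}{a(\xi)},\qquad
\|z\|_\xi^2=\|M^\top z\|^2+\|z\|_{F,\xi}^2+\frac{4\nu\ip uz^2}{a(\xi)^2}.
\end{equation}
All three functions are standard self-concordant, have positive definite Hessians, and tend to $+\infty$ at the boundaries of their domains.
The barriers $F$ and $B$ satisfy $f(\tau\xi)=f(\xi)-\vartheta\log\tau$ with $\vartheta=\nu$ and $\vartheta=5\nu$, respectively.
We use the following facts from \citet[Sections~2.1--2.3]{nn} and \citet[Section~4.1]{nesterov}.
\begin{enumerate}
\item[(B1)] $|\nabla^3f(\xi)[z_1,z_2,z_3]|\le2\prod_j\|z_j\|_{f,\xi}$.
\item[(B2)] If $\delta=\|\xi'-\xi\|_{f,\xi}<1$, then $\xi'$ lies in the domain of $f$, and $(1-\delta)\|\cdot\|_{f,\xi}\le\|\cdot\|_{f,\xi'}\le(1-\delta)^{-1}\|\cdot\|_{f,\xi}$.
\item[(B3)] If the gradient of $f$ plus a linear function has local dual norm $\delta<1$, then after one Newton step it has local dual norm at most $\delta^2/(1-\delta)^2$.
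\item[(B4)] For $f\in\{F,B\}$, we have $\nabla^2f(\xi)\xi=-\nabla f(\xi)$ and $\|\xi\|_{f,\xi}^2=\vartheta$. Also $\|\xi'\|_{f,\xi}\le\ip{-\nabla f(\xi)}{\xi'}$ for every $\xi'$ in the closure of the domain.
\end{enumerate}
The explicit formula shows that $s\mapsto s^\sharp$ is an involution of $\intr\K$, homogeneous of degree $-1$. Differentiating the involution gives
\begin{enumerate}
\item[(B5)] $\nabla^2F(\xi^\sharp)=\nabla^2F(\xi)^{-1}$.
\end{enumerate}

We need two consequences. If $\|z\|_{f,\xi'}\le1$, then $\xi'\pm z$ lie in the closure of the domain by (B2). Hence
\begin{equation}\label{eq:dualnorm}
\|b\|_{f,\xi'}^*\le\ip b{\xi'}\qquad\text{whenever $\ip b\cdot\ge0$ on the domain of $f$.}
\end{equation}
Next take $f=F$ and write $2z=(\xi'+z)-(\xi'-z)$. Applying (B4), or the bound $\|\cdot\|\le\ip e\cdot$ on $\K$, to the two terms gives, for all $z$,
\begin{equation}\label{eq:normcomp}
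\|z\|_{F,\xi}\le\ip{\xi^\sharp}{\xi'}\,\|z\|_{F,\xi'},\qquad
\|z\|\le\ip e{\xi'}\,\|z\|_{F,\xi'}.
\end{equation}

\subsection{The Newton path and the stopping rule}

For $\xi,\xi'\in\D$, define
\[
\Gamma(\xi,\xi')=\ip{-\nabla B(\xi)}{\xi'}=\ip{\xi^\sharp}{\xi'}+4\nu\frac{a(\xi')}{a(\xi)}.
\]
Both summands are positive, and $\ip q\xi=\Gamma(\xi_0,\xi)$. Put
\[
\Omega=\{\xi\in\D:\|M^\top\xi\|^2\le6\nu\},\qquad L=\sup_{\xi\in\Omega}\ip q\xi .
\]

\begin{lemma}[Initialization]\label{lem:start}
We have $\xi_0\in\Omega$ and $1/(80\nu)\le a(\xi_0)\le\ip e{\xi_0}\le1/40$. Moreover,
\begin{equation}\label{eq:slater}
\ip e\xi\le\chi\|M^\top\xi\|\quad\text{on }\D,\qquad 10\le5\nu\le L\le1200\,\nu^{5/2}\chi .
\end{equation}
The function $\Psi$ has a unique minimizer $\xi^\star$, and $\|M^\top\xi^\star\|^2=5\nu$.
\end{lemma}

\begin{proof}
Since $\ell(u)=-1$, the point $u+e=s_{\rm in}-e/(2\nu)$ lies on $\partial\K$. In particular, $a(\xi)\le\ip e\xi$ on $\K$.
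Pairing this point with $s_{\rm in}^\sharp$ gives $\ip e{s_{\rm in}^\sharp}\le2\nu^2$.
By (B4) and (B2), $\ip e{s_{\rm in}^\sharp}\ge\|e\|_{F,s_{\rm in}}\ge2\nu$. Therefore
\[
a(s_{\rm in}^\sharp)=\Bigl(1+\frac1{2\nu}\Bigr)\ip e{s_{\rm in}^\sharp}-\nu\ge\nu .
\]
Dividing by $80\nu^2$ proves the claims about $\xi_0$, because $\|M^\top\xi_0\|\le\|\xi_0\|\le\ip e{\xi_0}$.

For $\xi\in\D$ and a strictly feasible $y^\circ$,
\[
\ell(My^\circ+h)\ip e\xi\le\ip\xi{My^\circ+h}=-\omega a(\xi)+\ip{M^\top\xi}{y^\circ-y}\le\|M^\top\xi\|\,\|y^\circ-y\|.
\]
This gives the first inequality in \eqref{eq:slater}.
Since $\xi_0^\sharp=80\nu^2s_{\rm in}$ and $\ip{s_{\rm in}}\xi\le2\ip e\xi$ on $\D$, we have $\ip q\xi\le(160+320)\nu^2\ip e\xi$. This gives the upper bound on $L$, and $\ip q{\xi_0}=5\nu$ gives the lower bound.

Finally, $\Psi(\xi)\ge\|\xi\|^2/(2\chi^2)+B(\xi)$, and $B$ has an affine minorant. Thus $\Psi$ has compact sublevel sets, and it is strictly convex.
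Pairing $\nabla\Psi(\xi^\star)=0$ with $\xi^\star$ gives $\|M^\top\xi^\star\|^2=5\nu$.
\end{proof}

\begin{lemma}[Path following]\label{lem:path}
Let $r_k=\nabla\Psi(\xi_k)+\rho_kq$ and $\delta_k=\|\xi_{k+1}-\xi_k\|_{\xi_k}$. For all $k\ge0$,
\[
\xi_k\in\Omega,\qquad \|r_k\|^*_{\xi_k}\le\tfrac1{40},\qquad
\|r_{k+1}\|^*_{\xi_{k+1}}\le\tfrac16\delta_k,\qquad
\delta_k\le\min\{\tfrac18,\,2L\rho_k\}.
\]
\end{lemma}

\begin{proof}
We have $r_0=G\xi_0$, so $\|r_0\|_{\xi_0}^*\le\|M^\top\xi_0\|\le1/40$.
Suppose that $\xi_k\in\D$ and $\|r_k\|_{\xi_k}^*\le1/40$, and put $A=\|M^\top\xi_k\|^2$.
Then $\|\xi_k\|_{\xi_k}^2=A+5\nu\ge1$, so
\[
A-5\nu\le\ip{r_k}{\xi_k}\le(A+5\nu)/40 .
\]
Hence $A\le6\nu$.
By Cauchy--Schwarz and (B4), $\|\nabla\Psi(\xi_k)\|_{\xi_k}^*\le\sqrt{A+5\nu}$. Consequently $\rho_k\|q\|_{\xi_k}^*\le\sqrt{11\nu}+1/40\le4\sqrt\nu$, and
\[
\delta_k=\|r_k-(\rho_k-\rho_{k+1})q\|_{\xi_k}^*\le\tfrac1{40}+\tfrac4{40}=\tfrac18 .
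\]
Now (B2) and (B3) give $\xi_{k+1}\in\D$ and $\|r_{k+1}\|_{\xi_{k+1}}^*\le\delta_k/6\le1/40$, which closes the induction.

By \eqref{eq:dualnorm}, $\|q\|_{\xi_k}^*\le L$, so $\delta_{k+1}\le\delta_k/6+L\rho_{k+1}$. Since $\rho_k\le2\rho_{k+1}$, a second induction gives $\delta_k\le2L\rho_k$.
\end{proof}

\begin{lemma}[Comparison and stopping]\label{lem:stop}
Let $\Xi=\{\xi^\star,\xi_0,\xi_1,\dots\}$ and $\gamma\ge1$.
\begin{enumerate}
\item[(a)] Every $\xi\in\Xi$ satisfies $\Gamma(\xi_0,\xi)\le L$ and $\Gamma(\xi,\xi_0)\le25\nu$.
\item[(b)] If $T_k\le2$, then $\rho_k\le2L^{-\gamma}$.
\item[(c)] $N\le\lceil120\gamma\sqrt\nu\log L\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi,\xi'\in\Omega$ and $\rho\ge0$, and suppose that $r=\nabla\Psi(\xi)+\rho q$ has $\|r\|_\xi^*\le1/2$.
By (B4), $\|\xi'\|_\xi\le\sqrt{6\nu}+\Gamma(\xi,\xi')$. Therefore
\[
\Gamma(\xi,\xi')=\ip{G\xi+\rho q-r}{\xi'}\le6\nu+\rho\ip q{\xi'}+\tfrac12\bigl(\sqrt{6\nu}+\Gamma(\xi,\xi')\bigr),
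\]
and so
\begin{equation}\label{eq:gamma}
\Gamma(\xi,\xi')\le15\nu+2\rho\ip q{\xi'}.
\end{equation}

(a) The first bound holds because $\Xi\subset\Omega$. For the second, use \eqref{eq:gamma} with $\xi'=\xi_0$ and with $\rho=\rho_k$ or $\rho=0$.

(b) If $T_k\le2$, then $\rho_k\ip q{\xi_k}\le1/4$. By \eqref{eq:dualnorm} and Lemma~\ref{lem:path}, $\|\nabla\Psi(\xi_k)\|_{\xi_k}^*\le1/2$, so \eqref{eq:gamma} holds at $\xi_k$ with $\rho=0$. For $\xi'\in\Omega$ it follows that
\[
\ip q{\xi'}\le\|q\|_{B,\xi_k}^*\|\xi'\|_{B,\xi_k}\le\ip q{\xi_k}\,\Gamma(\xi_k,\xi')\le15\nu\ip q{\xi_k}.
\]
Thus $L\le15\nu\ip q{\xi_k}$, and $\rho_kL^\gamma\le T_k\le2$.

(c) We have $15\nu(1+\ip q{\xi_k})\le3L(1+L)\le L^3$. Hence $T_k\le L^{3\gamma}\exp(-k/(40\sqrt\nu))$, which is at most $1$ at the stated index.
\end{proof}

\subsection{Accuracy of values and derivatives}\label{app:accuracy}

Write $A\lesssim A'$ if $A\le L^CA'$ for an absolute constant $C$. In particular, $C$ does not depend on $k$ or $\gamma$. Write $A\asymp A'$ if the inequality holds in both directions.
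Since $L\ge5\nu\ge10$, this notation absorbs numerical constants and fixed powers of $\nu$.

Let $|z|=\|z\|_{F,\xi_0}$, with dual norm $|\cdot|_*$. By \eqref{eq:normcomp}, \eqref{eq:dualnorm}, and Lemma~\ref{lem:start},
\begin{equation}\label{eq:euclid}
\|z\|\le|z|,\qquad |b|_*\le\|b\|,\qquad |u|_*\le|u+e|_*+|e|_*\le\ip{u+2e}{\xi_0}\le1 .
\end{equation}
Lemma~\ref{lem:stop}(a) bounds each summand of $\Gamma(\xi_0,\xi)$ and of $\Gamma(\xi,\xi_0)$. With (B4), \eqref{eq:normcomp}, and \eqref{eq:grad}, this gives
\begin{equation}\label{eq:equiv}
a(\xi)\asymp1,\qquad |\xi|\lesssim1,\qquad
\|\cdot\|_\xi\asymp\|\cdot\|_{F,\xi}\asymp|\cdot|\qquad\text{for all }\xi\in\Xi .
\end{equation}

We now perturb the data. A dot denotes the one-sided derivative along a smooth curve of normalized data with velocity $(\dot M,\dot w)$.
The vectors $\xi_k$ are smooth functions of $(M,u)$, and so is $\xi^\star$ by the implicit function theorem.
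The function $\omega$ is convex in $w$. The gates are finite minima and maxima, and $N$ is locally bounded because $\chi$ is.
All quantities below are therefore locally Lipschitz, their one-sided derivatives exist, and the chain rule applies.
The number $L$ and all norms are held at their values at the base point. Put
\[
\eta=\frac{|\dot w|_*}{\omega}+\|\dot M\|,\qquad
\epsilon=\gamma L^{-\gamma},\qquad
\lambda^\star=\lambda(\xi^\star),\qquad \bar\lambda=\lambda(\bar\xi).
\]

\begin{lemma}[Relative accuracy]\label{lem:acc}
We have $|\lambda^\star|\lesssim\omega$ and $|\dot\lambda^\star|\lesssim\omega\eta$, and
\begin{equation}\label{eq:acc}
|\bar\lambda-\lambda^\star|\lesssim\epsilon\,\omega,\qquad
|\dot{\bar\lambda}-\dot\lambda^\star|\lesssim\epsilon\,\omega\eta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: values.}
Let $d_k=\xi_{k+1}-\xi_k$. Lemma~\ref{lem:path} and \eqref{eq:equiv} give $|d_k|\lesssim\rho_k$.
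Since $\sum_{j\ge k}\rho_j=40\sqrt\nu\,\rho_k$, the iterates converge, and their distance to the limit is $\lesssim\rho_k$.
The limit lies in $\D$ by (B2) and \eqref{eq:equiv}, and it is stationary because $r_k\to0$. Hence
\begin{equation}\label{eq:val}
|\xi_k-\xi^\star|\lesssim\rho_k .
\end{equation}

\emph{Step 2: derivatives of the initial data.}
We have $\omega=\max\{-\ip wc:c\in\K,\ \ip ec=1\}$, so $\dot\omega=-\ip{\dot w}c$ for some maximizer $c$.
Every maximizer has $\ip uc=-1$, and (B4) gives
\[
|c|\le\ip{\xi_0^\sharp}c=80\nu^2\ip{s_{\rm in}}c=40\nu .
\]
Thus $\dot\omega$ has absolute value $\lesssim\omega\eta$, and $|\dot u|_*\lesssim\eta$.
Differentiating $\xi_0^\sharp=80\nu^2s_{\rm in}$ gives $|\dot\xi_0|=80\nu^2|\dot u|_*\lesssim\eta$.
From $q=80\nu^2s_{\rm in}-4\nu u/a(\xi_0)$ we then obtain $|q|_*\lesssim1$ and $|\dot q|_*\lesssim\eta$.

Let $b(\xi)$ and $V(\xi)$ be the derivatives of $\nabla\Psi(\xi)$ and $\nabla^2\Psi(\xi)$ with $\xi$ held fixed. With $a=a(\xi)$,
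\[
b(\xi)=\dot G\xi+\frac{4\nu\dot u}{a}+\frac{4\nu\ip{\dot u}\xi u}{a^2},\qquad
V(\xi)=\dot G+\frac{4\nu(\dot uu^\top+u\dot u^\top)}{a^2}+\frac{8\nu\ip{\dot u}\xi uu^\top}{a^3}.
\]
For $\xi,\xi'\in\Xi$, the bounds \eqref{eq:euclid} and \eqref{eq:equiv} give
\begin{equation}\label{eq:partial}
|b(\xi)|_*\lesssim\eta,\qquad |b(\xi)-b(\xi')|_*\lesssim\eta|\xi-\xi'|,\qquad |V(\xi)z|_*\lesssim\eta|z| .
\end{equation}

\emph{Step 3: the derivatives stay bounded.}
Write $H_k=\nabla^2\Psi(\xi_k)$. When we differentiate $H_kd_k=-\nabla\Psi(\xi_k)-\rho_{k+1}q$, the terms $H_k\dot\xi_k$ cancel, leaving
\begin{equation}\label{eq:dnewton}
H_k\dot\xi_{k+1}=-b(\xi_k)-\rho_{k+1}\dot q-V(\xi_k)d_k-\nabla^3\Psi(\xi_k)[\dot\xi_k,d_k].
\end{equation}
By (B1), (B2), and $\delta_k\le1/8$,
\[
\|\dot\xi_{k+1}\|_{\xi_{k+1}}\le\tfrac87\bigl(\tfrac14\|\dot\xi_k\|_{\xi_k}+L^C\eta\bigr)
\]
for an absolute constant $C$. This recursion contracts, so $|\dot\xi_k|\lesssim\eta$ uniformly in $k$.

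\emph{Step 4: the derivatives converge.}
Let $H_\star=\nabla^2\Psi(\xi^\star)$. Then $H_\star\dot\xi^\star=-b(\xi^\star)$, so $|\dot\xi^\star|\lesssim\eta$.
We claim that $|(H_k-H_\star)z|_*\lesssim\rho_k|z|$.
If $\|\xi_k-\xi^\star\|_{\xi^\star}\le1/2$, this follows from (B2) and \eqref{eq:val}. Otherwise $1\lesssim\rho_k$ by \eqref{eq:val}, and it follows from \eqref{eq:equiv}.
Subtracting $H_k\dot\xi^\star$ from \eqref{eq:dnewton} gives
\begin{align*}
H_k(\dot\xi_{k+1}-\dot\xi^\star)={}&\bigl(b(\xi^\star)-b(\xi_k)\bigr)-(H_k-H_\star)\dot\xi^\star\\
&-\rho_{k+1}\dot q-V(\xi_k)d_k-\nabla^3\Psi(\xi_k)[\dot\xi_k,d_k].
\end{align*}
Each of the five terms has dual norm $\lesssim\rho_k\eta$. Together with the bounds on $\dot\xi_0$ and $\dot\xi^\star$, this proves
\begin{equation}\label{eq:der}
|\dot\xi_k-\dot\xi^\star|\lesssim\rho_k\eta\qquad\text{for all }k\ge0 .
\end{equation}

\emph{Step 5: the gates.}
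Let $k_0$ be the first index with $T_{k_0}\le2$ at the base point.
For $k<k_0$, the strict inequality $T_k>2$ persists nearby, so $\beta_k=1$ there.
The weights in \eqref{eq:layer} are nonnegative and sum to one. Hence, near the base point,
\[
\bar\xi-\xi^\star=\sum_{k\ge k_0}(\beta_{k-1}-\beta_k)(\xi_k-\xi^\star),
\]
and only a fixed finite set of terms is nonzero.
Each $\dot\beta_k$ is either zero or equal to $\dot T_j$ for some $j$ with $T_j\le2$. For such $j$,
\[
\dot T_j=\gamma T_j\,\frac{\ip{\dot q}{\xi_j}+\ip q{\dot\xi_j}}{1+\ip q{\xi_j}}
\]
has absolute value $\lesssim\gamma\eta$.
Lemma~\ref{lem:stop}(b) gives $\sum_{k\ge k_0}\rho_k\lesssim L^{-\gamma}$. With \eqref{eq:val} and \eqref{eq:der}, we obtain
\[
|\bar\xi-\xi^\star|\lesssim\epsilon,\qquad |\dot{\bar\xi}-\dot\xi^\star|\lesssim\epsilon\eta .
\]
Since $\epsilon\le1$, all four claims now follow from the product rule for $\lambda(\xi)=-\omega\ip u\xi\xi/(4\nu)$.
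\end{proof}

\paragraph{Choice of $\gamma$.}
The proofs below need finitely many inequalities of the form $L^C\epsilon\le1/2$, with absolute constants $C$ that do not depend on $\gamma$.
For $\gamma\ge C$ we have $L^C\epsilon\le\gamma10^{C-\gamma}$. One absolute integer $\gamma$ therefore satisfies all of them, and we fix it.

\subsection{Reduction to strict feasibility}\label{app:reduce}

We use the following fact \citep[Theorem~6.7]{rockafellar}. If $\Phi$ is affine, $\mathcal C$ is convex, and $\Phi^{-1}(\ri\mathcal C)\ne\emptyset$, then $\ri\Phi^{-1}(\mathcal C)=\Phi^{-1}(\ri\mathcal C)$.
For nonempty $\Sx_i$ it gives
\[
\ri\Sx_i=\{y:M_iy+h_i\in\ri(\mathcal A_i\cap\K_i)\}.
\]
Under rank additivity, a dimension count gives $\range M=\prod_i\range M_i$. Any choice of points in the sets $\ri(\mathcal A_i\cap\K_i)$ is then attained by a single $y$. This proves the implication in Remark~\ref{rem:scope}.

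If $\mathcal A_i$ meets $\intr\K_i$, the same fact gives $\ri\Sx_i=\{y:M_iy+h_i\in\intr\K_i\}$.
Otherwise the slice is a convex subset of $\partial\K_i$, so it lies on one ray by the equality case of the triangle inequality.
If it has two points, then $\mathcal A_i$ contains the line through them, and the slice is the whole ray.
In that case $\ri\Sx_i$ is described by the equalities and the strict form of the linear inequality.

A point of $\bigcap_i\ri\Sx_i$ therefore lies in $\mathcal Y=\{z:Ez=\phi\}$ and satisfies every remaining block strictly.
Thus $\mathcal Y$ is the affine hull of $\Sx$.
The system \eqref{eq:reduced} agrees with the remaining blocks on $\mathcal Y$, so it is strictly feasible.
Its correction lies in $\range Q$, so it maps $\mathcal Y$ into $\mathcal Y$.
Finally, $y\mapsto Qy+y_E$ is the orthogonal projection onto $\mathcal Y$. It is $1$-Lipschitz, fixes $\Sx$, and has derivative equal to the identity on $\range Q$.
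It therefore suffices to prove Theorems~\ref{thm:feas} and~\ref{thm:diff} for strictly feasible systems, provided \eqref{eq:lowerjac} is proved for one-sided derivatives at infeasible points.

\section{Proof of Proposition~\ref{prop:ideal}}\label{app:ideal}

Put $t=\omega a(\xi^\star)/(4\nu)$, so that $\lambda^\star=t\xi^\star$ and $\ip{\xi^\star}w=-4\nu t$. Multiplying $\nabla\Psi(\xi^\star)=0$ by $t$ gives
\begin{equation}\label{eq:slack}
s:=My^\star+h=w+G\lambda^\star=t\,(\xi^\star)^\sharp\in\intr\K .
\end{equation}
Let $s'=Mz+h\in\intr\K$ and $\alpha=\ip{z-y}{y^\star-y}/\|y^\star-y\|^2$.
Since $s^\sharp=\xi^\star/t$ and $\|y^\star-y\|^2=5\nu t^2$, we have $0<\ip{s^\sharp}{s'}=\nu(5\alpha-4)$.
The gradient inequality for $F$ at $s$ then gives $F(s'/(5\alpha-4))\ge F(s)$. Also $\|z-y\|\ge\alpha\|y^\star-y\|$.
Hence the objective \eqref{eq:potential} at $z$ exceeds its value at $y^\star$ by at least
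\[
5\nu\log\alpha-\nu\log(5\alpha-4)\ge0,
\]
by Bernoulli's inequality. Equality forces $\alpha=1$ and $\|z-y\|=\|y^\star-y\|$, so $z=y^\star$.

Next move $y$ in a direction $v$, with $M$ and $h$ fixed. Put $\zeta=\dot\lambda^\star$, so that $J^\star v=v+M^\top\zeta$.
The dependence on $y$ is smooth, because $\omega$ cancels from both $\nabla\Psi$ and $\lambda$.
Equation \eqref{eq:slack} can be written as $w+G\lambda^\star=t^2(\lambda^\star)^\sharp$ with $t^2=\|M^\top\lambda^\star\|^2/(5\nu)$.
Differentiating and using $t^2\nabla^2F(\lambda^\star)=W$ gives
\begin{equation}\label{eq:linear}
Mv+G\zeta=-W\zeta+\frac2{\sqrt{5\nu}}\ip{\widehat n}{M^\top\zeta}\,(\xi^\star)^\sharp .
\end{equation}
Let $X=\|M^\top\zeta\|$ and $Y=\|\zeta\|_{F,\xi^\star}$. By (B4), $\ip{(\xi^\star)^\sharp}\zeta^2\le\nu Y^2$. Pairing \eqref{eq:linear} with $2\zeta$ yields
\begin{equation}\label{eq:contract}
\|J^\star v\|^2-\|v\|^2=2\ip{Mv}\zeta+X^2\le-X^2-2Y^2+\tfrac4{\sqrt5}XY\le-Y^2 .
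\end{equation}
In particular, $\|J^\star\|\le1$.

The left side of \eqref{eq:linear} equals $MJ^\star v$. Applying $M^\top W^{-1}$ and using $W^{-1}(\xi^\star)^\sharp=\xi^\star$ gives
\[
M^\top W^{-1}MJ^\star v=-(I-2\widehat n\widehat n^\top)M^\top\zeta .
\]
The matrix $I-2\widehat n\widehat n^\top$ is its own inverse, and $v=J^\star v-M^\top\zeta$. This proves \eqref{eq:jac}.\qed

\section{Proof of Theorem~\ref{thm:feas}}\label{app:feas}

By Appendix~\ref{app:reduce}, we may assume strict feasibility. Feasible outputs are fixed by definition, so let $y\notin\Sx$.
Lemmas~\ref{lem:start} and~\ref{lem:path} show that all iterates are defined. Lemma~\ref{lem:stop}(c) and \eqref{eq:slater} give the bound on $N$.
By \eqref{eq:slack},
\[
M\Pl_x(y)+h=t\bigl((\xi^\star)^\sharp+z\bigr),\qquad z=G(\bar\lambda-\lambda^\star)/t,
\]
and $t\asymp\omega$ by \eqref{eq:equiv}. From (B5) and \eqref{eq:euclid}--\eqref{eq:acc},
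\[
\|z\|_{F,(\xi^\star)^\sharp}=\|z\|^*_{F,\xi^\star}\lesssim|z|_*\le|\bar\lambda-\lambda^\star|/t\lesssim\epsilon .
\]
By the choice of $\gamma$, this norm is at most $1/2$. Hence (B2) gives $M\Pl_x(y)+h\in\intr\K$.\qed

\section{Proof of Theorem~\ref{thm:diff}}

We first show that the two branches of the layer fit together.

\begin{lemma}[Joint regularity]\label{lem:joint}
The output \eqref{eq:layer} is a locally Lipschitz function of $(M,h,y)$ on the open set of triples for which $(M,h)$ is strictly feasible.
\end{lemma}

\begin{proof}
If $M=0$, then $h\in\intr\K$, and the output equals $y$ for all nearby triples.
Otherwise, choose a small ball of triples on which $\|M\|_{\rm Fr}$ is bounded below and one point $y^\circ$ has a margin bounded below.
On this ball, normalization is smooth with bounded derivative, and $\chi$, $L$, and $\|w\|$ are bounded.

The correction vanishes on the closed set $Z=\{w\in\K\}$.
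Off $Z$ it equals $M^\top\bar\lambda$ and has norm $\lesssim\omega$ by Lemma~\ref{lem:acc}. Since $\omega\to0$ on approaching $Z$, the correction is continuous on the ball.
Off $Z$ it is also locally Lipschitz, and Lemma~\ref{lem:acc} shows that its one-sided derivative has norm $\lesssim\omega\eta\le\|\dot w\|+\omega\|\dot M\|$.
This gives a uniform Lipschitz bound along segments that avoid $Z$.
If a segment meets $Z$, apply this bound before its first and after its last point in $Z$. The correction is zero at both of these points.
\end{proof}

Now fix a strictly feasible system, a point $y\notin\Sx$, and a direction $v$. Then $\dot M=0$, $\dot w=Mv$, and $\omega\eta=|Mv|_*$.
The one-sided derivative of $\Pl_x$ is
\[
\dot\Pl=J^\star v+M^\top z,\qquad z=\dot{\bar\lambda}-\zeta,\qquad |z|\lesssim\epsilon|Mv|_*,
\]
where $\zeta$ and $Y$ are as in Appendix~\ref{app:ideal}.

The essential point is that this error is controlled by the same quantity $Y$ as the contraction in \eqref{eq:contract}.
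By \eqref{eq:euclid} and \eqref{eq:equiv}, every term of \eqref{eq:linear} other than $Mv$ has dual norm $\lesssim|\zeta|\lesssim Y$.
Hence $|Mv|_*\lesssim Y$ and $|z|\lesssim\epsilon Y$. It follows that
\begin{align*}
\|\dot\Pl\|^2-\|J^\star v\|^2&=2\ip{Mv}z+2\ip{M^\top\zeta}{M^\top z}+\|M^\top z\|^2\\
&\le2|Mv|_*|z|+2|\zeta||z|+|z|^2\lesssim\epsilon Y^2 .
\end{align*}
By \eqref{eq:contract} and the choice of $\gamma$,
\[
\|\dot\Pl\|^2\le\|v\|^2-\tfrac12Y^2\le\|v\|^2 .
\]
Thus $\Pl_x$ is $1$-Lipschitz along every segment outside $\Sx$.
It is the identity on the closed convex set $\Sx$, and it is continuous by Lemma~\ref{lem:joint}.
Splitting an arbitrary segment into at most three pieces proves the global bound. Rademacher's theorem then gives differentiability almost everywhere.

For the lower bound at $y\notin\Sx$, formula \eqref{eq:jac} gives $\|J^\star v\|\ge\|v\|/(1+\|W^{-1}\|)$.
We have $\|W^{-1}\|\lesssim1$ by \eqref{eq:euclid} and \eqref{eq:equiv}, and $\|M^\top z\|\lesssim\epsilon\|v\|$.
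Also $\|W^{-1}\|\le\ip e{\xi^\star}^2\le10p\chi^2$ by \eqref{eq:normcomp} and Lemma~\ref{lem:start}. By the choice of $\gamma$,
\[
\|\dot\Pl\|\ge\frac{\|v\|}{2(1+\|W^{-1}\|)}\ge\frac{\|v\|}{22p\chi^2}.
\]
It remains to treat a point $y$ at which $J$ exists and $Qy+y_E\in\Sx$. There $Jv=v$ for every direction $v$ from $Qy+y_E$ into $\Sx$. These directions span $\range Q$, so \eqref{eq:lowerjac} holds in this case too.\qed

\section{Proof of Theorem~\ref{thm:uat}}\label{app:uat}

(a) Theorem~\ref{thm:feas} gives $\Pl_x(g(x))=g(x)$, so \eqref{eq:uat} is the Lipschitz bound of Theorem~\ref{thm:diff} at the points $f(x)$ and $g(x)$. Taking suprema gives the approximation claim.

(b) Under Assumption~\ref{ass:reg}, the reduction of Section~\ref{sec:degenerate} extracts exactly the equalities $E(x)y=\phi(x)$.
The pseudoinverse is locally Lipschitz on matrices of fixed rank. Hence the data \eqref{eq:reduced} are continuous in $(x,y)$, and they are locally Lipschitz if the original data are. They are strictly feasible, so Lemma~\ref{lem:joint} applies.

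(c) Projection onto the ball is $1$-Lipschitz and fixes $g(x)$ when $\|g\|_\infty\le R$. This preserves (a) and (b).
For $\|y\|\le R$ and $y^\circ\in\mathcal Y$ as in the statement, we have $\|y^\circ-(Qy+y_E)\|\le2R$ and $\|MQ\|_{\rm Fr}\le\|M\|_{\rm Fr}$. Thus $\chi\le1+2R/r$, and Theorem~\ref{thm:feas} gives the depth.

Finally, let $\X$ be compact, and let $y^\circ$ satisfy Assumption~\ref{ass:reg} at $x_0$.
The point $Q(x)y^\circ+y_E(x)$ satisfies the equalities at $x$, is continuous in $x$, and equals $y^\circ$ at $x_0$.
Near $x_0$, its norm and $\|M(x)\|_{\rm Fr}$ are bounded above and its margin is bounded below. A finite cover of $\X$ provides $R$ and $r$.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The conditions $\|v\|^2\le\sigma\tau$ and $\sigma,\tau\ge0$ together form the SOC constraint $\|(2v,\sigma-\tau)\|\le\sigma+\tau$.
For an output $z\in\R^n$, put $z_0=1$ and $z_{n+1}=2$, and impose in this form
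\[
z_j^2\le z_{j-1}z_{j+1}\quad(j=1,\dots,n),\qquad \|(1-x,1-x)\|^2\le z_1z_n .
\]
Let $\alpha=2^{1/(n+1)}$. The point $z_j=\alpha^j$ is feasible at $x=0$.
For $x>0$, the point $z_j=\alpha^j\exp(-\delta j(n+1-j))$ is strictly feasible when $\delta>0$ is small.

At any feasible point, the last constraint gives $z_1>0$, and the others then give $z_j>0$ for all $j$.
The sequence $\log z_j$ is convex, so $z_j\le\alpha^j$. Using the last constraint again,
\begin{equation}\label{eq:pinch}
(1-x)^2\alpha\le z_1\le\alpha .
\end{equation}
By Eisenstein's criterion, $\alpha$ has prime degree $n+1>d$ over $\mathbb Q$.
Degrees multiply in towers, so $\alpha$ lies in no finite tower over $\mathbb Q$ whose steps have degree at most $d$.

(a) At $x=0$, every number computed by a terminating program lies in such a tower, whereas \eqref{eq:pinch} forces $z_1=\alpha$.

(b) Suppose that a program with a bounded number of operations succeeds for all $x\in(0,1)$.
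The germs at $0^+$ of semialgebraic functions form an ordered field, and each germ has a limit in $[-\infty,\infty]$ \citep{bcr}.
By induction over the operations, the program follows one fixed branch for all small $x>0$, and each value it computes is such a germ.
These germs generate a finite tower $\mathbb Q(x)=\mathbb F_0\subset\mathbb F_1\subset\cdots$ whose steps have degree at most $d$.

Let $\mathbb L_j\subset\R$ be the field of limits of the bounded germs in $\mathbb F_j$, so that $\mathbb L_0=\mathbb Q$.
Any $d+1$ bounded germs in $\mathbb F_{j+1}$ satisfy a nontrivial linear relation over $\mathbb F_j$.
Divide this relation by a coefficient of largest absolute value and let $x\to0^+$. The result is a nontrivial relation over $\mathbb L_j$ among their limits.
Hence $[\mathbb L_{j+1}:\mathbb L_j]\le d$.
By \eqref{eq:pinch}, the output $z_1$ is bounded and tends to $\alpha$. So $\alpha$ lies in some $\mathbb L_j$, which is a contradiction.\qed

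\end{document}
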